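# Star Automata in Nonstationary Environments: ε-Optimality and Its Doubly Exponential Price

Claude

*Autonomous unpublished manuscript*

***Abstract*—A star automaton draws an action uniformly at a neutral state, keeps it for a time that depends only on the responses received since, and then returns to the neutral state, forgetting everything. The STAR automaton of Economides and Kehagias has this form and can be made ε-optimal in stationary environments. We study star automata with $r$ actions and identical branches in arbitrary nonstationary environments, that is, for arbitrary sequences of penalty probabilities fixed in advance. First, for every $r\ge2$ and $\epsilon>0$ we construct a finite, fixed-structure star whose average cost, from some time $T$ on, exceeds that of the best action by at most $\epsilon$ in every such environment. It has $\ln\ln T=O(\epsilon^{-1}\ln(1+\ln r))$. Second, we show that doubly exponential time is necessary. If $r$ exceeds a (large) absolute constant and $\epsilon$ is small, every such star, finite or not, needs $\ln\ln T=\Omega(\epsilon^{-1}\ln(1+\ln r/\ln(1/\epsilon)))$, even in Markov switching environments. For these $r$ and $\epsilon$, the two bounds on $\ln\ln T$ agree within a factor $O(\ln(1/\epsilon))$, and within a constant factor when $\ln r\ge\ln^2(1/\epsilon)$.**

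***Index Terms*—ε-optimality, fixed-structure learning automata, nonstationary environment, regret, semi-Markovian strategies.**

## I. Introduction

The tension between accuracy and speed of adaptation has been studied since Tsetlin placed finite automata in Markov switching environments [1]; see also [2], [3]. A deep memory helps an automaton hold on to a good action, but it delays the response when that action turns bad. For stationary environments, the limits of finite memory were analyzed by Cover and Hellman [4].

Economides and Kehagias [5] proposed that a very simple fixed-structure design could compete with variable-structure automata. Their STAR automaton has one branch for each action, and the branches meet at a neutral state where a new action is drawn at random. They proved ε-optimality in stationary environments. For switching environments, which were their main interest, they gave simulations. This leaves a basic question: *can an automaton of this shape be ε-optimal in every nonstationary environment, and how soon?*

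For unrestricted learners the corresponding question is well understood. The variable-structure algorithm Exp3 comes within $\epsilon$ of the best action after $O(r\epsilon^{-2}\ln r)$ steps [6]. Polynomial time remains possible with polylogarithmic memory [7]. These algorithms compare actions and return to good ones by name, which a star cannot do. Strategies that never recall a discarded action have been studied in stationary settings, for example in [8].

The closest work is that of Feige, Koren, and Tennenholtz [9]. In their *hidden bandit* problem, a player can only stay with the current action or switch blindly. For a fixed number of actions they obtain average regret $O(\ln\ln T/\ln^{1/4}T)$, using a player that carries information across switches. They call a player that forgets everything at each switch *semi-Markovian*; up to the details of the switching rule, this is a star. They show that the best average regret of such a player is $\Theta(1/\ln T)$ if the adversary is *consistent*, meaning that the gap between the actions never changes. To our knowledge, it was not known whether any star has vanishing regret without this assumption.

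We show that such stars exist, and that their best rate is exponentially worse than in the consistent case. For each fixed, sufficiently large $r$, the smallest average regret that a star can guarantee from time $T$ on is
$$(\ln\ln T)^{-1+o(1)}.$$
Comparison with [9] shows that the loss comes from the neutral state: carrying information across it reduces the learning time from doubly to singly exponential. The lower bound covers every depth and every choice of reward and penalty probabilities in STAR.

Our automaton uses the fact that a bounded sequence looks nearly the same at most neighboring time scales. This idea underlies the local repetition lemma of [9]; we use a stronger form that follows from the John–Nirenberg inequality [10]. The automaton also uses an aspiration level, as in [11], and a linear multiplicative update, as in [12]. The lower bound has a different basis. We show that any environment that lures the star into long commitments can be turned into one that does so within fewer time scales.

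Section II gives the definitions. Section III presents the automaton and proves its optimality properties. Section IV proves the lower bound. Section V summarizes and lists open questions, and the Appendix proves one analytic lemma.

## II. Fundamentals

An *environment* is a sequence of penalty probabilities $c_i(n)\in[0,1]$, for actions $i=1,\dots,r$ and times $n=1,2,\dots$. If action $i$ is used at time $n$, the response $\beta(n)$ is 1 (penalty) with probability $c_i(n)$ and 0 (reward) otherwise, independently of everything else. In a *Markov switching environment*, the vector $c(n)$ is a function of a finite Markov chain that evolves independently of the automaton. A guarantee for all sequences holds for these random sequences too, by averaging.

A *star automaton* starts in the neutral state, where it draws an action uniformly at random. It uses this action until it returns to the neutral state. We call this period an *excursion*, and its first step a *birth*. After each response, the probability of returning depends only on the responses of the current excursion. It does not depend on the name of the action, on the time, or on earlier excursions. The rule may depend on $r$ and on the desired accuracy. If excursions have bounded length, the star is a finite fixed-structure automaton.

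The *regret* against action $i$ is
$$R_i(n)=E\sum_{t=1}^{n}\bigl(\beta(t)-c_i(t)\bigr).$$
A star is *ε-optimal from time $T$* if $R_i(n)\le\epsilon n$ for all $n\ge T$, all $i$, and all environments. The *learning time* $T(r,\epsilon)$ is the least integer $T$ for which such a star exists.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## III. An ε-Optimal Star

### A. The Automaton

Fix $r\ge2$ and $0<\epsilon\le1$. With $C_1$ a sufficiently large absolute constant, put
$$k=\lceil\ln r\rceil,\qquad \Lambda=\frac2\epsilon\ln(32k),\qquad W=e^\Lambda,\qquad D=\lceil C_1W^4\rceil. \tag{1}$$
An excursion has up to $D$ *stages*. Stage $d=0,\dots,D-1$ lasts $2^d$ steps. The automaton keeps two numbers $w_d$ and $S_d$, which determine
$$h_d=1-\frac{\ln w_d}{\Lambda},\qquad u_d=w_dS_d^{\,k}.$$
The number $h_d$ serves as an aspiration level for the penalty rate. The rules are as follows.

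1) At a birth, set $w_0=1$ and $S_0=D$.

2) At the end of stage $d$, let $\ell_d$ be the fraction of penalties in that stage, and set
$$w_{d+1}=w_d\Bigl(1+\frac{h_d-\ell_d}{2}\Bigr),\qquad S_{d+1}=S_d+w_d. \tag{2}$$

3) If $d<D-1$, enter the next stage with probability $u_{d+1}/(2u_d)$. Otherwise return to the neutral state.

For $|z|\le1$, the number $\ln(1+z/2)$ lies between $z/3$ and $z$. Hence $h_{d+1}$ lies between $h_d$ and $\ell_d$, and
$$|h_{d+1}-\ell_d|\le\Bigl(1-\frac1{3\Lambda}\Bigr)|h_d-\ell_d|. \tag{3}$$
In particular, $0\le h_d\le1$ and $1\le w_d\le W$. Since $D\ge4kW$, we have
$$(S_{d+1}/S_d)^k\le(1+W/D)^k\le4/3, \tag{4}$$
so the number in rule 3) is a probability. Given the responses, stage $d$ is reached with probability $2^{-d}u_d/u_0$. The expected time spent in it is therefore $u_d/u_0$.

### B. Optimality Properties

For a sequence $x(t)\in[0,1]$, let $x_d(s)$ be its average over $s+2^d-1\le t\le s+2^{d+1}-2$. These are the times of stage $d$ for an excursion born at $s$. Put
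$$Q(s)=\sum_{d=0}^{D-2}\bigl(x_{d+1}(s)-x_d(s)\bigr)^2.$$

*Lemma 1:* If $n\ge2^D$ and $\lambda>0$, then at most $Cne^{-c\lambda}$ of the times $s=1,\dots,n$ have $Q(s)>\lambda$.

The proof is in the Appendix.

*Theorem 1:* In every environment, the automaton above satisfies $R_i(n)\le3\epsilon n$ for every action $i$ and all $n\ge2^D$. Consequently, for $r\ge2$ and $0<\epsilon\le1$,
$$\ln\ln T(r,\epsilon)\le\frac C\epsilon\ln(1+\ln r).$$

*Proof:* Draw the responses of all actions in advance and condition on them. Set all responses after time $n$ to 0, and let the last excursion finish. Let $x(t)$ be the response of action $i$.

Consider an excursion born at $s$, and write $x_d=x_d(s)$. Given its action, the expected sum of $\beta(t)-x(t)-\epsilon$ over the excursion is $V/u_0$, where
$$V=\sum_{d<D}u_d(\ell_d-x_d-\epsilon).$$
Here $\ell_d$ and $u_d$ are computed as though all stages were run. We show that, for most $s$, the average of $V$ over the $r$ actions is at most zero.

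*i) An arbitrary action.* Write $S=S_D$, and note that $S\ge2D$. By (4),
$$S_{d+1}^{k+1}-S_d^{k+1}\le\tfrac43(k+1)u_d.$$
Summing over $d$ gives
$$\sum_{d<D}u_d\ge\frac{S^{k+1}}{4k}. \tag{56a}$$
By (2) and summation by parts,
$$\sum_{d<D}u_d(\ell_d-h_d)=2\sum_{d<D}S_d^k(w_d-w_{d+1})\le2WS^k\le\frac{\epsilon S^{k+1}}{16k}. \tag{5}$$
The last step uses $S\ge D\ge32kW/\epsilon$.

Next apply $ze^{-z}\le1$ with $z=\Lambda(h_d-x_d-\epsilon/2)$. Since $e^{\Lambda\epsilon/2}=32k$ and $\Lambda\epsilon\ge2$, this yields
$$w_d\Bigl(h_d-x_d-\frac\epsilon2\Bigr)\le\frac{e^{-\Lambda\epsilon/2}}{\Lambda}\,e^{\Lambda(1-x_d)}\le\frac{\epsilon}{64k}\,e^{\Lambda(1-x_d)}. \tag{6}$$
Let $X=\sum_{d<D}e^{\Lambda(1-x_d)}$. Split $\ell_d-x_d-\epsilon$ into $(\ell_d-h_d)+(h_d-x_d-\epsilon/2)-\epsilon/2$, and bound the three sums by (5), (6), and (56a). We obtain
$$V\le\frac{\epsilon}{16k}S^k\Bigl(\frac X4-S\Bigr)\le\frac{\epsilon}{16k}\Bigl(\frac X4\Bigr)^{k+1}. \tag{7}$$

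*ii) Action $i$.* Now $\ell_d=x_d$. Denote the values of $V$ and $S$ by $V_*$ and $S_*$. By (56a),
$$V_*\le-\frac{\epsilon S_*^{k+1}}{4k}. \tag{8}$$
By (3) and the Cauchy–Schwarz inequality,
$$\sum_{d<D}|h_d-x_d|\le3\Lambda\bigl(1+\sqrt{DQ(s)}\bigr).$$
The function $z\mapsto e^{\Lambda(1-z)}$ is $\Lambda W$-Lipschitz on $[0,1]$, and $\sum_{d<D}w_d=S_*-D$. Hence
$$X\le S_*-D+3\Lambda^2W\bigl(1+\sqrt{DQ(s)}\bigr).$$
Call $s$ *regular* if $Q(s)\le\lambda:=D/(6\Lambda^2W)^2$. Since $D\ge6\Lambda^2W$, a regular $s$ has $X\le S_*$. As $4^{k+1}\ge r$, (7) and (8) then show that the average of $V$ over the actions is at most zero.

*iii) Irregular births.* Each birth contributes at most the expected length of its excursion, which is at most $DW(1+W)^k$. By Lemma 1, the irregular births contribute at most
$$Cn\,e^{-c\lambda}DW(1+W)^k$$
in total. From (1) we have $k\le\sqrt W$, $1/\epsilon\le W$, and $\lambda\ge cC_1W$. The total is therefore at most $\epsilon n$ when $C_1$ is large enough.

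The excursions have total length at most $n+2^D$. Summing over births gives $R_i(n)\le\epsilon(n+2^D)+\epsilon n\le3\epsilon n$. The bound on $T(r,\epsilon)$ follows from (1) with $\epsilon/3$ in place of $\epsilon$. ■

The automaton also tracks changes. Any excursion in progress ends within $2^D$ steps, and the automaton then starts afresh. On *every* interval of $n\ge2^D/\epsilon$ steps, its regret against the best action for that interval is thus at most $4\epsilon n$.

## IV. Every Star Needs Doubly Exponential Time

*Theorem 2:* There are absolute constants $r_0$ and $\epsilon_0,c>0$ such that, for $r\ge r_0$ and $0<\epsilon\le\epsilon_0$,
$$\ln\ln T(r,\epsilon)\ge\frac c\epsilon\,\ln\Bigl(1+\frac{\ln r}{\ln(1/\epsilon)}\Bigr).$$
The bound holds even if ε-optimality is required only in Markov switching environments.

The proof uses *traps*, which are environments that make the star commit to long excursions. We set a trap on some actions and make another action slightly better. A star with small regret must then commit even more strongly to the better action, which gives a stronger trap. Enough strength can be exchanged for a narrower range of time scales. This can be repeated about $1/\epsilon$ times, but only about $\ln T$ scales are available.

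### A. Preparations

Fix a star that is ε-optimal from time $T$. Modify it so that, after each step, it is also sent to the neutral state with probability $1/T$. These forced returns cut time into segments of mean length $T$.

A segment of length $n$ has expected regret at most $\epsilon\max(n,T)$. For $n<T$, this is seen by continuing the environment with equal penalties for all actions. So the modified star has long-run average regret at most $2\epsilon$, and we work with it from now on. Its excursion length $\tau$ satisfies
$$E\tau\le2E\min(\tau,T), \tag{9}$$
because $E(\tau-T)^+\le T\Pr[\tau\ge T]$.

A *rate* is a long-run expected number per step, and a *share* is a long-run expected fraction of the steps. These limits exist because the states of the environment at the forced returns form a finite Markov chain. All geometric variables take values in $\{1,2,\dots\}$. We fix
$$G_0=2^{17},\qquad K=64G_0,\qquad H=4(K+1),\qquad r_0=8(H+1).$$

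Let $g=\lfloor r/r_0\rfloor$ and $\gamma=g/r$. We divide the actions as follows.

1) One action is the *reference*.

2) There are two *sides*. Each consists of a *main group* and $H$ *rotating groups*, with $g$ actions in each group.

3) The remaining actions, at least half of all, are *idle*. Their penalty probability is always 1.

A *pattern* is a finite Markov chain $e(n)$ together with penalty probabilities $c_i(e)$ for the actions of one side. When a pattern is run alone, all other actions have penalty probability 1.

We often cut time into *slots* with independent geometric lengths of mean $a$. A slot is *fresh* if it contains a birth. The last excursion born in it is its *survivor*.

Suppose that the penalty probabilities are constant during a slot. Let $\pi$ be the probability that an excursion born in it is the survivor. By memorylessness, $\pi$ does not depend on the time of birth, and the following holds.

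(W) Counting from any birth in the slot, the expected number of births in the slot is $1/\pi$. The expected number of these that occur in the next $a$ steps is at least $1/(2\pi)$.

Indeed, let $\sigma$ be the remaining length of the slot. Each birth covers $E\min(\tau,\sigma)=a\pi$ steps of the slot on average, while $E\min(\sigma,a)\ge a/2$.

For an action whose penalty probability is $\nu$ during the first $\sigma$ steps and 1 afterwards, define
$$\pi_\nu=\Pr[\tau\ge\sigma],\qquad \pi_\nu^+=\Pr[\tau\ge\sigma+Ka],\qquad \bar\pi_\nu=\gamma\pi_\nu+\tfrac12\pi_1.$$
These quantities depend on the scale $a$.

### B. Traps

Let $a$ and $b\le T$ be positive integers. A pattern is a *$(\mu,a,b,G)$-trap* if it has the following two properties.

(T1) For each action $i$ there is a function $V$ on the states, with $\max V-\min V\le a$, such that for all $e$,
$$c_i(e)+E[V(e(n+1))\mid e(n)=e]-V(e)\ge\mu.$$

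(T2) Starting with a birth in any state, the excursions born in the first $a$ steps have expected total length at least $Ga$, when each length is truncated at $b$.

By optional stopping, (T1) gives $E\sum_{n\le\tau}(c_i(e(n))-\mu)\ge-a$ for every stopping time $\tau$ of finite mean. Property (T2) forces $b\ge(G-1)a$.

There is a simple way to check (T1). Suppose that the chain is redrawn from its stationary law at geometric times of mean $t$, and let $\bar c_i$ be the stationary mean of $c_i$. Then
$$V(e)=\sum_{n\ge1}\bigl(E[c_i(e(n))\mid e(1)=e]-\bar c_i\bigr)$$
has range at most $t$. It gives equality in (T1) with $\mu=\bar c_i$.

A *top trap of scale $a$* is a $(3/4,a,T,G_0)$-trap. Let $a_*$ be the largest scale of a top trap.

*Lemma 2:* If $\epsilon$ is small enough, $a_*$ exists. At every scale $a\ge a_*$, for every $\nu\in[0,1]$,
$$\gamma\pi_\nu^++\tfrac12\pi_1^+\le\tfrac12\bar\pi_\nu. \tag{10}$$

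*Proof:* Give the reference the constant penalty probability $3/4$, and all other actions 1. The share of steps off the reference is at most $8\epsilon$. So an excursion at level $3/4$ has mean length at least $1/(8\epsilon)-1$. By (9), the pattern that keeps the main group at $3/4$ is then a top trap of scale 1. Scales are bounded by $T$, so $a_*$ exists.

Suppose that (10) fails at scale $a$. Consider the pattern in which each slot chooses one rotating group uniformly and gives it penalty probability $\nu$. All other penalty probabilities are 1. Every action has mean at least $1-1/H$, so (T1) holds with $\mu=3/4$.

The expected number of slots meeting the $Ka$ steps after a given slot is at most $K+1$. So, with probability at least $3/4$, the chosen group is not chosen again during those steps. An excursion therefore lasts $Ka$ steps beyond its slot with probability at least $\frac38\bar\pi_\nu$.

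Also, $\pi\le2\bar\pi_\nu$. By (W) and (9), the excursions born in the first $a$ steps have expected total truncated length at least $\frac3{64}Ka\ge G_0\cdot2a$. This is a top trap of scale $2a$, so $a<a_*$. ■

Lemma 2 will be used as follows. Let every slot choose a rotating group, and let that group have penalty probability $\nu$ in the present slot. Call an excursion born in this slot *forgetful* if three conditions hold:

1) It is the survivor.

2) It is on an idle action, or it is on the chosen group and that group is not chosen again in the $Ka$ steps after the slot.

3) The next birth occurs within those $Ka$ steps.

For $a\ge a_*$, (10) gives
$$\Pr[\text{a given excursion is forgetful}]\ge\tfrac38\bar\pi_\nu. \tag{11}$$
After its own slot, a forgetful excursion receives only penalties. It learns nothing about later slots, and so it cannot select the kind of slot in which it ends.

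### C. The Two-Level Pattern

For $a\ge a_*$ and $0\le\nu\le1/2$, define the pattern $\mathcal P(a,\nu)$ as follows. Each slot independently chooses a rotating group and a *class*, low or high, both uniformly. In a low slot, the main group and the chosen group have penalty probability $\nu$. All other penalty probabilities are 1.

For an excursion born in a slot of class $\chi$, let $\pi_\chi$ be its probability of being the survivor, and let $m_\chi(t)=E\min(\tau,t)$. Thus
$$\pi_{\rm low}=2\gamma\pi_\nu+(1-2\gamma)\pi_1\le2\bar\pi_\nu,\qquad \pi_{\rm high}=\pi_1\le2\bar\pi_1.$$
Define
$$\Psi(t)=\max_\chi\frac{m_\chi(t)}{\pi_\chi}.$$
By (W), $\Psi(t)$ bounds the expected total length, truncated at $t$, of the excursions born in a fresh slot. The function $\Psi$ is nondecreasing, and it satisfies $\Psi(2t)\le2\Psi(t)$ and $\Psi(a)\le2a$.

*Lemma 3:* Let $L=K+18$ and $t\ge a$. Start $\mathcal P(a,\nu)$ with a birth in any state. For each class $\chi$, the expected number of births in slots of class $\chi$ during the first $Lt$ steps is at least
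$$\frac{t}{32\,\pi_\chi\Psi(t)}.$$
Consequently, for $t'\le T$, the pattern is a $\bigl(\frac{1+\nu}2,\ Lt,\ t',\ \frac{\Psi(t')}{32L\Psi(t)}\bigr)$-trap.

*Proof:* The first $t$ steps must be covered by excursions. So the expected number of slots whose first birth falls in these steps is at least $t/\Psi(t)$.

By (11), the survivor of such a slot is forgetful with probability at least $3/16$. The slot continues for more than $16a$ steps with probability at most $1/16$. With probability at least $1/8$, therefore, the survivor is forgetful and the next fresh slot has its first birth within $(K+16)a$ steps. The class of that slot is independent of this event, and it equals $\chi$ with probability $1/2$. Now (W) gives the count.

Property (T2) follows by taking the class that attains $\Psi(t')$. Property (T1) holds because the chain is redrawn at every slot, and every action has mean at least $(1+\nu)/2$. ■

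### D. Strengthening a Trap

*Lemma 4:* Suppose that a $(\mu,a,b,G)$-trap exists with $a\ge a_*$. Let $\delta$ satisfy
$$\tfrac12+\delta\le\mu\le\tfrac34,\qquad \delta G\ge2^{14},\qquad \delta\ge C\epsilon,$$
where $C$ is a sufficiently large absolute constant. Put $\nu=2(\mu-\delta)-1$. Then the pattern $\mathcal P(a,\nu)$ has
$$\Psi(b)\ge c\,r\,\frac\delta\epsilon\,Ga.$$

*Proof:* We build a Markov switching environment. Cut time into *epochs* with independent geometric lengths of mean $b$. Each epoch is independently *on* with probability $\theta=1/H$, and *off* otherwise.

In an off epoch, all penalty probabilities are 1. In an on epoch, run a new copy of the trap on the first side, and an independent new copy of $\mathcal P(a,\nu)$ on the second. Make one change: the reference takes the role of the second side's main group, and that group stays at 1. The two copies are independent of the length of the epoch. We may therefore imagine them continued past its end.

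Let $F_{\rm low}$ and $F_{\rm high}$ be the rates of fresh slots of each class in on epochs, and let $F$ be their sum. Call the steps of a slot from its first birth onward *fresh steps*. Their share is at most $aF$.

For an excursion that is not on the reference, call a *stretch* the part of it that lies in one on epoch, after its slot of birth if it was born in that epoch. Let $Z$ be the share of steps in stretches. Every step of an on epoch is fresh, belongs to a stretch, or is on the reference.

*i) Stretches are costly.* In an on epoch the reference has mean $\mu-\delta$, while every other action satisfies (T1) with level $\mu$. By optional stopping, the expected regret of a stretch is at least $\delta$ times its expected length, minus $2a$.

A stretch ends either just before the first birth of a slot or at the end of an epoch. So the rate of stretches is at most $F+Z/b$. Each fresh step has regret at least $-1$. Hence
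$$2\epsilon\ge\delta Z-2a(F+Z/b)-aF. \tag{12}$$

*ii) Fresh high slots spring the trap.* From the first birth in a high slot to the end of that slot, the environment is exactly the trap run alone. Let $\sigma$ be the number of these steps. It is independent of the trap, and
$$\Pr[\sigma\ge a]\ge1/e,\qquad E[\sigma\mid\sigma\ge a]\le2a.$$
By (T2), in the trap run alone, the survivor covers on average at least $(G-2)a/e$ further steps within the first $a+b$.

The actions outside the first side are interchangeable in the trap, and at least half of them are idle. So at least half of this expectation comes from idle actions or actions of the first side. These behave identically in the present environment until the epoch ends. Independently, the epoch lasts $a+b$ steps with probability at least $1/16$. Therefore
$$Z\ge GaF_{\rm high}/100. \tag{56b}$$

*iii) High slots cannot be avoided.* Consider the births in low slots, with the patterns continued past the end of the epoch. The rate of survivors among them is at least $F_{\rm low}-aF/b$, since epochs end at a fresh step at rate at most $aF/b$.

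Call a survivor *blind* if it is forgetful or is on the first side. A given birth is a survivor outside the first side with probability at most $2\bar\pi_\nu$. By (11), blind survivors thus have rate at least $\frac3{16}(F_{\rm low}-aF/b)$.

Those still in progress at the last step of the epoch have rate at most $(Z+aF)/b$. Each of the others is followed by a fresh slot in the same epoch. The end of a blind survivor is independent of the later classes, so this slot is high with probability $1/2$. Hence
$$F_{\rm high}\ge\frac3{32}\Bigl(F_{\rm low}-\frac{aF}b\Bigr)-\frac{Z+aF}{2b}.$$
Since $b\ge Ga/2\ge20a$, this gives $F\le18F_{\rm high}+8Z/b$. By (56b), $aF\le2000Z/G$. Substituting in (12) and using $\delta G\ge2^{14}$, we find
$$Z\le\frac{4\epsilon}\delta,\qquad aF\le\frac{8000\,\epsilon}{\delta G}. \tag{13}$$

*iv) The reference must take over within $b$ steps.* Let $\eta$ be a small absolute constant, fixed below. By (13) and $\delta\ge C\epsilon$, we may assume $Z+aF\le\eta\le\theta/2$. It suffices to prove $\Psi(b)>\eta g/F$, because (13) and $g\ge r/(2r_0)$ then give the lemma. Suppose instead that
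$$\Psi(b)\le\eta g/F. \tag{14}$$
We will construct a top trap of scale greater than $a_*$, which is impossible. The constants $c$ and $C$ in the rest of this step do not depend on $\eta$.

In the present environment, a birth in a slot of class $\chi$ is the survivor with probability at least $\pi_\chi/2$. Such births therefore have rate at most $2F_\chi/\pi_\chi$.

The reference has the same law as each of the $g$ actions of the main group in $\mathcal P(a,\nu)$. Also, truncation at an independent geometric time of mean $b$ gives at most twice the mean of truncation at $b$. So excursions on the reference, counted only within the on epoch of their birth, have share at most $4F\Psi(b)/g\le4\eta$.

It follows that the steps of on epochs from their first birth onward have share at most $5\eta$. By memorylessness,
$$\text{on epochs containing a birth have rate at most }5\eta/b. \tag{15}$$

Let $\mathcal Q$ be the pattern formed by the epochs and the second side, with the main group restored to its role. It is redrawn at the start of every epoch, and every action has mean at least $1-\theta$. So it satisfies (T1) with level $3/4$ at every scale of at least $b$.

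Its states have three kinds: low, high, and off. Let $m_\chi^*$ be the mean length of an excursion on the reference born in a state of kind $\chi$. In $\mathcal Q$, an excursion born in such a state has mean length at least $\gamma m_\chi^*$.

The reference is used in on epochs for a share of at least $\theta/2$ of all steps. So one of two cases holds.

*a) Reference excursions born in on epochs have share at least $\theta/4$.* For some class $\chi$ we then have, using (14),
$$\frac{\gamma m_\chi^*}{\pi_\chi}\ge\frac{\theta g}{16F}\ge\frac{\theta\,\Psi(b)}{16\eta}.$$
Start $\mathcal Q$ with a birth in an on state. The epoch lasts $Lb$ steps with probability at least $c$. By Lemma 3 with $t=b$, the excursions born in the first $Lb$ steps have expected total length at least $cb/\eta$.

Now start with a birth in an off state. The excursion in progress at the end of this epoch is on an idle action with probability at least $1/2$. Apply (10) at scale $b$ with $\nu=1$. With probability at least $3/16$, this excursion is idle and is followed by a birth in a later epoch within $(K+16)b$ steps of the start. That epoch is independently on with probability $\theta$.

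From every state, then, the excursions born in the first $Cb$ steps have expected total length at least $cb/\eta$. For small $\eta$, (9) makes $\mathcal Q$ a top trap of scale greater than $b$.

*b) Reference excursions born in off epochs have share at least $\theta/4$.* Let $f$ be the rate of off epochs containing a birth. With probability at least $\theta/2$, such an epoch ends on an idle action and is followed by an on epoch. That on epoch either contains a birth or consists of a single stretch. By (15), $\theta f/2\le6\eta/b$.

Write $\pi'$ for $\pi_1$ at scale $b$. By (W), births in off epochs have rate $f/\pi'$. Thus $fm_{\rm off}^*/(r\pi')\ge\theta/4$, which gives
$$\gamma m_{\rm off}^*/\pi'\ge cb/\eta.$$
By (W) again, if $\mathcal Q$ starts with a birth in an off state, the excursions born in the first $b$ steps have expected total length at least $cb/\eta$.

It remains to treat a start in an on state, of class $\chi$. Take the excursion in progress at the end of the epoch. Let $q_\chi$ be the probability that it would last $Kb$ further steps if it received only penalties. Independently, those steps are all off with probability at least $3/4$. The epoch ends within $8b$ steps with probability at least $7/8$.

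Suppose that $q_\chi\ge1/2$ for both classes. With probability at least $1/4$, some excursion born in the first $8b$ steps then lasts $Kb$ steps. By (9), the expected total truncated length is at least $Kb/8=G_0\cdot8b$. For small $\eta$, $\mathcal Q$ is a top trap of scale $8b$.

Suppose instead that $q_\chi<1/2$ for some $\chi$. From class $\chi$, a birth in an off epoch then occurs within $(K+8)b$ steps with probability at least $1/4$. From the other class, a birth of class $\chi$ occurs in the same epoch within $(K+16)a$ steps with probability at least $c$, as in the proof of Lemma 3. From every state, the excursions born in the first $Cb$ steps thus have expected total length at least $cb/\eta$. Again $\mathcal Q$ is a top trap of scale greater than $b$, for small $\eta$.

Since $b>a\ge a_*$, each case contradicts the definition of $a_*$. Hence (14) is false. ■

### E. Proof of Theorem 2

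Apply Lemma 4 to a top trap of scale $a_*$, with $\delta=1/8$. This is allowed because $G_0/8=2^{14}$. Since $\Psi(a_*)\le2a_*$, Lemma 3 then gives a $(5/8,La_*,T,c/\epsilon)$-trap.

From now on put
$$\delta=C_2\epsilon,\qquad \Gamma=2^{14}/\delta,\qquad A=32L.$$
Choose the absolute constant $C_2$ so large that the following hold.

1) The trap just obtained has $G\ge\Gamma$.

2) $4A\Gamma\le1/\epsilon$.

3) Lemma 4 applies with this $\delta$ whenever $G\ge\Gamma$, and gives $\Psi(b)/\Psi(a)\ge ArG$.

By Lemma 3, each application of Lemma 4 now turns a $(\mu,a,b,G)$-trap into a $(\mu-\delta,La,b,rG)$-trap. We can afford $N=\lfloor1/(8\delta)\rfloor$ applications before the level falls below $1/2$. Let
$$\rho=\frac{\ln r}{\ln(1/\epsilon)},\qquad n=\lceil1/\rho\rceil,\qquad q=\max(2,\lfloor\rho\rfloor).$$

Group the applications into rounds of $n$. A round starts with a trap having $G\ge\Gamma$. Its last application gives
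$$\frac{\Psi(b)}{\Psi(a)}\ge A\Gamma r^n\ge(2A\Gamma)^q.$$
The second inequality holds because $r^n\ge1/\epsilon\ge4A\Gamma$ and $r=\epsilon^{-\rho}$.

Doubling $t$ at most doubles $\Psi(t)$. So $[a,b]$ contains $q$ consecutive intervals $[t,t']$, on each of which $\Psi$ grows by a factor between $A\Gamma$ and $2A\Gamma$. One of them has
$$\log_2(t'/t)\le q^{-1}\log_2(b/a).$$
Finish the round by applying Lemma 3 to this interval. The result is again a trap with $G\ge\Gamma$ and scale at least $a_*$.

Every round thus divides $\log_2(b/a)$ by at least $q$. This quantity starts below $\log_2T$. It is always at least 1, since $b\ge(G-1)a$. Hence
$$\log_2T\ge q^{\lfloor N/n\rfloor}.$$
For small $\epsilon$ we have $n\le N$, and so $\lfloor N/n\rfloor\ge N/(2n)$. Finally, $(\ln q)/n\ge c\ln(1+\rho)$, as one checks separately for $\rho\le1$ and $\rho>1$. The theorem follows. ■

## V. Conclusions

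For $r\ge r_0$ and $\epsilon\le\epsilon_0$, Theorems 1 and 2 give
$$\frac c\epsilon\ln\Bigl(1+\frac{\ln r}{\ln(1/\epsilon)}\Bigr)\le\ln\ln T(r,\epsilon)\le\frac C\epsilon\ln(1+\ln r).$$
We draw three conclusions for star automata with identical branches.

1) A finite fixed-structure star can be ε-optimal in every nonstationary environment, for every $r\ge2$.

2) For fixed $r\ge r_0$, its learning time is $\exp\exp(\epsilon^{-1+o(1)})$. When $\ln r\ge\ln^2(1/\epsilon)$, the learning time is $\exp\bigl((\ln r)^{\Theta(1/\epsilon)}\bigr)$.

3) For $r\ge r_0$, the good behavior seen in the simulations of [5] cannot become a worst-case guarantee comparable to that of variable-structure automata, however the branches are redesigned.

Our lower bound needs a large $r_0$, which we have not tried to reduce. It leaves open the case of few actions, in particular $r=2$. The factor $\ln(1/\epsilon)$ between the bounds for fixed $r$ also remains. Finally, we have bounded learning time, and it would be useful to know how many states a branch must have.

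## Appendix: Proof of Lemma 1

Up to reflection, the map $x\mapsto x_d$ is convolution with a uniform probability kernel. The kernel is supported on $2^d$ consecutive integers in $[0,2^{d+1}]$. Its Fourier transform $\phi_d$ satisfies, for $0<|\omega|\le\pi$,
$$|1-\phi_d(\omega)|\le2^{d+1}|\omega|,\qquad |\phi_d(\omega)|\le\frac{\pi}{2^d|\omega|}.$$
Hence $\sum_d|\phi_{d+1}(\omega)-\phi_d(\omega)|^2\le C$, uniformly in $\omega$. By Parseval's identity, every finitely supported sequence satisfies
$$\sum_s\sum_d\bigl(x_{d+1}(s)-x_d(s)\bigr)^2\le C\sum_tx(t)^2. \tag{16}$$

Let $I$ be an interval of $2^j$ integers. Write $Q=Q'+Q''$, where $Q'$ contains the terms with $d<j$.

On $I$, the function $Q'$ depends on at most $3\cdot2^j$ values of $x$. Setting all other values to zero and applying (16) shows that the average of $Q'$ on $I$ is at most $C$. Since $|x_d(s+1)-x_d(s)|\le2^{-d}$, the function $Q''$ varies by at most 6 on $I$. So $Q$ has mean oscillation at most $C$ on every such interval.

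We use the John–Nirenberg inequality [10] in its dyadic form. It states that if a function has mean oscillation at most $B$ on every dyadic subinterval of $I_0$, then it differs from its average on $I_0$ by more than $\lambda$ on at most a fraction $Ce^{-c\lambda/B}$ of $I_0$.

Take $I_0=\{1,\dots,2^j\}$ with $n\le2^j<2n$. Then $j\ge D$, so $Q=Q'$ on $I_0$ and its average there is at most $C$. The lemma follows. ■
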